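# Weigh Your Flow: The Price of Distilling a Guided Teacher on Noised Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow maps are commonly distilled from a guided teacher, on inputs obtained by adding noise to data. These inputs do not follow the teacher's trajectories. We ask whether the stop-gradient Eulerian objective of Align Your Flow remains stable under this mismatch, and what it costs to make it stable. On Gaussian data, a single linear layer that converges without guidance can diverge at guidance scale 2. Weighting each input by $(p_t/\bar p_t)^{\lambda-1}$, where $p_t$ and $\bar p_t$ are the densities of the main and weak models, restores convergence for every linearly parameterized student. Our main result is that this repair is optimal. For each noise level up to which a weighting rule may inspect the two models, we find the pointwise smallest rule that is always stable. Its mean is the exponential of $\lambda-1$ times their Rényi divergence at that level, up to an explicit model-independent factor. A rule that sees only the two velocity fields cannot always be stable unless it looks all the way to pure noise. The same Rényi factor is necessary, whatever the optimizer, for the training loss to bound the sampling error.

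## 1 Introduction

Consistency models [1, 2] and flow maps [3, 4] replace the many steps of a diffusion sampler by a few learned jumps. Align Your Flow (AYF) [5] trains such jumps at scale with a stop-gradient Eulerian objective, AYF-EMD. Part of its sample quality comes from the teacher, which uses autoguidance [6] to extrapolate away from a weaker model.

AYF draws its inputs by noising clean images, and differentiates the student along the guided velocity. Without guidance these two choices agree, because the teacher transports the noised data distributions into one another. With guidance they do not. The disagreement would be harmless for a student that could fit every input separately. In a student with shared parameters, however, updates at high noise also move the low-noise predictions from which they bootstrap.

This leads to our question: *how must noised data be weighted for guided distillation to be stable, and how small can the weights be?* The answer is given by the tilted density $p_t^\lambda\bar p_t^{1-\lambda}$. This density originally motivated guidance, although guided samples are known not to follow it [7, 8]. We show that it is the least upper bound on their density that can be read off the two models without visiting higher noise levels. This property determines the optimal weights.

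**Contributions.** *(i)* We show that guidance makes AYF-EMD diverge for linear layers and wide random-feature ReLU networks, and that no timestep schedule or tangent clamp excludes this. *(ii)* We give weights that guarantee convergence, with a dimension-free bound on the sampling error in terms of the weighted loss. *(iii)* We determine the smallest stable weights for every amount of lookahead, and prove that velocities alone do not suffice. *(iv)* We find the exact worst-case ratio of sampling error to unweighted loss under classifier-free guidance.

## 2 Background

**Flow Matching and Guidance.** Let $p$ and $\bar p$ be the laws of the main and weak models on $\mathbb R^d$. Each is compactly supported or an isotropic Gaussian. For $x_0\sim p$ and $z\sim\mathcal N(0,I)$, let $p_t$ be the density of $x_t=(1-t)x_0+tz$. The velocity is

$$v(x,t)=\mathbb E[z-x_0\mid x_t=x]=-\frac{x+t\nabla\log p_t(x)}{1-t}.\tag{1}$$

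Define $\bar p_t$ and $\bar v$ likewise, and put $h=\log(p_t/\bar p_t)$. We take both velocities to be exact and draw the training data from $p$. The guided teacher is

$$v^\lambda=\lambda v+(1-\lambda)\bar v,\qquad \omega:=\lambda-1\ge0.$$

In classifier-free guidance (CFG) [9], $p$ is the law of one class and $\bar p$ is the unconditional law.

The field $v^\lambda$ is smooth on $\mathbb R^d\times(0,1]$ and grows at most linearly in $x$. Its trajectories $X_t(z)$, with $X_1(z)=z$, therefore define diffeomorphisms for $t>0$. Let $q_t$ be the density of $X_t(z)$ for standard Gaussian $z$. The unnormalized tilted density and its mass are

$$\rho_t=p_t^\lambda\,\bar p_t^{\,1-\lambda},\qquad Z_t=\int\rho_t=\exp\big(\omega D_\lambda(p_t\|\bar p_t)\big),$$

where $D_\lambda$ is the Rényi divergence.

**The AYF-EMD Update.** The student is $f(x,t,s)=x+(s-t)F(x,t,s)$ on $\Omega=\mathbb R^d\times\{0\le s<t\le1\}$. Its residual is $\mathcal AF-v^\lambda$, where

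$$\mathcal AF=F+r(t-s)\big(\partial_tF+\nabla_xF\,v^\lambda\big).$$

Here $r\in(0,1]$ is the tangent coefficient, which AYF clamps at $0.99$. We study the expected update of Algorithm 1 of [5], without tangent normalization:

$$\dot\theta=-\int(\partial_\theta F_\theta)^\top(\mathcal AF_\theta-v^\lambda)\,d\mu,\qquad d\mu=W(x,t,s)\,p_t(x)\,dx\,dt\,\nu(ds).\tag{2}$$

The target time has a law $\nu$ on $[0,1)$, and $W\ge0$ is a continuous weight. In AYF, $W$ depends only on $(t,s)$. The residual vanishes at

$$F^*_r(X_t,t,s)=\frac1r(t-s)^{-1/r}\int_s^t(u-s)^{1/r-1}\,v^\lambda(X_u,u)\,du.\tag{3}$$

For $r=1$, the corresponding map $f_r^*$ is the guided flow map.

**Stability.** A *linear student* has the form $F_\theta=F_0+\sum_j\theta_j\phi_j$, with arbitrary nonlinear features $\phi_j$. For such a student, (2) reads $\dot\theta=-M\theta+\text{const}$, with $M_{ij}=\langle\phi_i,\mathcal A\phi_j\rangle_\mu$. The student *diverges* if $M$ has an eigenvalue with negative real part. Its parameters then grow exponentially from almost every initialization.

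A *test field* is a compactly supported $C^1$ map $\Omega\to\mathbb R^d$; it need not vanish at $t=1$. We call $W$ *stable* if no linear student whose features are test fields diverges. Linear students also describe a nonlinear network to first order near a zero-residual solution, with $\phi_j=\partial_{\theta_j}F$.

## 3 Distilling Guided Teachers

Sec. 3.1 exhibits the instability, and Sec. 3.2 removes it. Sec. 3.3 shows that no smaller weights would do. Sec. 3.4 applies the results to three ways of organizing training.

### 3.1 Guidance Can Make Distillation Diverge

Isotropic Gaussians already show the problem. Let the weak model have the right variance but the wrong mean.

**Theorem 3.1** (Proof in Appendix). *Let $p=\mathcal N(m,c^2I)$ and $\bar p=\mathcal N((1-\kappa)m,c^2I)$ with $c,\kappa>0$. Draw $(t,s)$ from any distribution on $\{0\le s<t<1\}$, and $x$ from $p_t$. With $S_t^2=t^2+(1-t)^2c^2$, put*

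$$a=\mathbb E\big[S_t^2+r(t-s)S_tS_t'\big],\qquad b=\mathbb E\Big[r(t-s)(1-t)\Big(1+\frac{\omega\kappa t}{S_t^2}\Big)-(1-t)^2\Big].$$

*(a) If $b\|m\|^2>a$, the student $F_0+\Theta x$ with $\Theta\in\mathbb R^{d\times d}$ diverges.*

*(b) Let $\psi_j=\max(0,\langle w_j,(x,t,s,1)\rangle)$ for independent standard Gaussian vectors $w_1,\dots,w_n$. If $b\|m\|^2>ad+4$, the student $F_0+\Theta\psi$ with $\Theta\in\mathbb R^{d\times n}$ diverges with probability tending to one as $n\to\infty$.*

For every $\lambda>1$, every $r>0$ and every schedule, both conditions hold for suitable $\kappa$ and $m$. Neither scheduling nor clamping can therefore exclude divergence. Part (b) shows that it can persist as the student becomes more expressive.

For a concrete case, take $c=1/2$, $\kappa=1$, $s=0$ and uniform $t$. Then

$$a=\frac{10+7r}{24},\qquad b=r\omega\,\frac{10+44\log2-4\pi}{125}-\frac{2-r}{6}.$$

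The coefficient $b$ turns positive at $\lambda\approx1.746$ for $r=1$, and at $\lambda\approx1.761$ for $r=0.99$. With $r=0.99$ and $\lambda=2$, the linear layer diverges whenever $\|m\|^2\ge14$. Without guidance it converges, by Theorem 3.4 below.

We may take $F_0=F_r^*$, so that the student can represent its target exactly. Tangent normalization only multiplies the linearization at that solution by a positive constant, so the solution remains unstable under it.

### 3.2 Restoring Stability with the Tilted Density

Stability depends on how the training density compares with the guided density along a trajectory. Define the *coverage*

$$\Lambda(z,t,s)=\frac{W(x,t,s)\,p_t(x)}{q_t(x)}\quad\text{at }x=X_t(z).$$

Coverage also decides whether a small loss implies accurate samples. For $r=1$ and $\nu=\delta_0$, define the *amplification* of $W$ as the least $C$ such that

$$\mathbb E_z\|e(z,1,0)\|^2\le C\,\|\mathcal Ae\|_\mu^2\quad\text{for all test fields }e.$$

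For the student $F_1^*+e$, the left side is the one-step sampling error and $\|\mathcal Ae\|^2_\mu$ is the loss. This notion does not involve the optimizer.

**Lemma 3.2** (Proof in Appendix). *(a) $W$ is stable if and only if $t\mapsto(t-s)^{1-2/r}\Lambda(z,t,s)$ is nonincreasing on $(s,1]$ for all $z$ and all $s<1$ in the support of $\nu$.*

*(b) The amplification of $W$ equals $\sup_z\int_0^1\Lambda(z,t,0)^{-1}dt$.*

These conditions involve $q_t$, which depends on the whole trajectory from pure noise. The tilted density gives a bound that avoids this dependence. The following identity is the deterministic form of the Feynman–Kac equation of Skreta et al. [10].

**Lemma 3.3** (Proof in Appendix). *Let $k=\lambda\omega\frac{1-t}{t}\|v-\bar v\|^2$. Then*

$$\frac{\rho_t}{q_t}\big(X_t(z)\big)=H_t(z):=\exp\int_t^1k(X_u(z),u)\,du.$$

Since $k\ge0$, the ratio $H_t$ is nonincreasing in $t$, which is the direction that Lemma 3.2 requires. Training on $\rho_t$ is therefore stable.

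We can also spend some simulation to obtain smaller weights. A *horizon* is a continuous nondecreasing function $\ell$ with $t\le\ell(t)\le1$. For the guided trajectory $X_u$ through $(x,t)$, set

$$W^\ell(x,t)=\Big(\frac{p_t(x)}{\bar p_t(x)}\Big)^{\omega}\exp\Big(-\int_t^{\ell(t)}k(X_u,u)\,du\Big).\tag{4}$$

By Lemma 3.3, its coverage and mean are

$$\Lambda=H_{\ell(t)},\qquad \mathbb E_{p_t}W^\ell=\mathbb E_zH_{\ell(t)}=Z_{\ell(t)}.\tag{5}$$

The choice $\ell(t)=t$ needs no simulation. The choice $\ell\equiv1$ trains on the guided marginals themselves.

Call a field $F$ *admissible* if it is locally absolutely continuous on $(s,1]$ along almost every trajectory and $F,\mathcal AF\in L^2(\mu)$. Write

$$\mathcal L(F)=\|\mathcal AF-v^\lambda\|_\mu^2,\qquad \mathcal E(F)=\int\mathbb E_z\|f(z,1,s)-f_r^*(z,1,s)\|^2\,\nu(ds).$$

**Theorem 3.4** (Proof in Appendix). *Let $W=W^\ell$, and assume $v^\lambda\in L^2(\mu)$.*

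*(a) Every admissible student satisfies $\mathcal E(F)\le\mathcal L(F)/(r(2-r))$.*

*(b) Consider a linear student with admissible $F_0$ and $\phi_j$, whose Gram matrix in $L^2(\mu)$ has least eigenvalue $\gamma>0$. From every initialization, (2) converges to the same point $\theta_\infty$, and*

$$\|\theta(T)-\theta_\infty\|\le e^{-(1-r/2)\gamma T}\|\theta(0)-\theta_\infty\|,\qquad \mathcal E(F_{\theta_\infty})\le\frac{4}{r(2-r)}\min_\theta\mathcal L(F_\theta).$$

The target need not be representable. For $r=1$ and $\nu=\delta_0$, the error $\mathcal E$ bounds the squared Wasserstein-2 distance between one-step samples and the guided teacher's samples.

### 3.3 No Smaller Weights Suffice

By (5), inputs at time $t$ receive on average $Z_{\ell(t)}$ times the weight of pure-noise inputs. For distinct models with $d$ i.i.d. coordinates, $\lambda>1$ and $\ell(t)<1$, this ratio is exponential in $d$. One might hope to reduce it by also using Jacobians, the size of the guidance term, or additional teacher evaluations. The next definition allows all of these.

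A *rule* assigns to every pair of compactly supported laws a weight $W$, normalized by $W(x,1,s)=1$. The rule *has horizon $\ell$* if $W^n(x^n,t,s)\to W(x,t,s)$ whenever $x^n\to x$ and

$$(v^n,\bar v^n,h^n)\to(v,\bar v,h)$$

with all $x$-derivatives, uniformly on compact subsets of $\mathbb R^d\times(0,\ell(t)]$. It is *velocity-only* if this holds without assuming convergence of $h^n$. Timestep weights are velocity-only. So is the weight that describes a guided rollout from noised data at level $\ell(t)$ down to $t$.

**Theorem 3.5** (Proof in Appendix). *Let $\lambda>1$, and consider rules with horizon $\ell$ in any fixed dimension. Let $s$ lie in the support of $\nu$, and let $t>s$.*

*(a) A rule that is stable for every pair satisfies, for every pair and every $x$,*

$$W(x,t,s)\ \ge\ \Big(\frac{t-s}{1-s}\Big)^{2/r-1}W^\ell(x,t).\tag{6}$$

*The right side is itself such a rule. The least possible mean weight is thus exactly*

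$$\Big(\frac{t-s}{1-s}\Big)^{2/r-1}\exp\Big((\lambda-1)\,D_\lambda\big(p_{\ell(t)}\,\|\,\bar p_{\ell(t)}\big)\Big).$$

*(b) If $\ell(t)<1$, no velocity-only rule is stable for every pair.*

*(c) Let $r=1$ and $\nu=\delta_0$. A rule with amplification at most $C$ for every pair has total mass $\mu(\Omega)\ge t^2Z_{\ell(t)}/C$, for every pair and every $t$. The rule $W^\ell$ has amplification at most $1$ and total mass $\int_0^1Z_{\ell(t)}\,dt$.*

The lower bounds apply to every pair of models, including those for which smaller weights would have worked. The clamp enters (6) only through an exponent, which changes from $1$ to about $1.02$ at $r=0.99$. Part (c) shows that removing the stop-gradient does not remove the Rényi factor.

The proof rests on the fact that the bound $q_L\le\rho_L$ can be made nearly tight at any chosen point, while barely changing what a rule can see.

**Proposition 3.6** (Proof in Appendix). *Let $p,\bar p$ be compactly supported. Fix $x^*\in\mathbb R^d$, $L\in(0,1)$ and $K\ge1$. There are compactly supported pairs $(p^R,\bar p^R)$ and points $x^R\to x^*$ such that, as $R\to\infty$:*

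*(i) $(v^R,\bar v^R,h^R)\to(v,\bar v,h+\log K)$ with all $x$-derivatives, uniformly on compact subsets of $\mathbb R^d\times(0,L]$;*

*(ii) $\int_L^1k^R\,dt\to0$ along the guided trajectory of the new pair through $(x^R,L)$.*

### 3.4 Consequences for Training

**Classifier-Free Guidance.** For a class of probability $\pi_0$ we have $\bar p\ge\pi_0p$. The simulation-free weight is then $(\mathbb P(\text{class}\mid x_t)/\pi_0)^\omega$, which is bounded. The cost of omitting it can be computed exactly.

**Corollary 3.7** (Proof in Appendix). *Over pairs with $\bar p\ge\pi_0p$, the supremum of the amplification of $W\equiv1$ is $\pi_0^{-(\lambda-1)}$, in every dimension.*

**Synthetic Data.** The text-to-image model of [5] is trained on noised samples of its own teacher. Changing the dataset in this way does not remove the problem in general, because guided marginals can be narrower than the noise itself.

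**Corollary 3.8** (Proof in Appendix). *Let $p=\mathcal N(0,c^2I)$ and $\bar p=\mathcal N(0,\bar c^2I)$ with $\omega\bar c^2>\lambda c^2$. Train on the noised version of any distribution, with a continuous timestep weight $w(t,s)$ satisfying $w(1,s)=1$. For every $s<1$ in the support of $\nu$, there are $t\in(s,1)$ and $\beta>1$, independent of $d$ and of that distribution, such that stability requires*

$$w(t,s)\ge\Big(\frac{t-s}{1-s}\Big)^{2/r-1}\beta^d.$$

**Student-Generated Inputs.** The Rényi factor disappears at $\ell\equiv1$. A flow map can approximate this choice with one forward pass, by using the input $f_\theta(z,1,t)$. A consistency model has no such output.

**Corollary 3.9** (Proof in Appendix). *Let $r=1$. Consider a linear student with $F_{\theta^*}=F_1^*$, whose features are linearly independent in $L^2(q_t\,dx\,dt\,\nu(ds))$ and have $\phi_j,\mathcal A\phi_j$ bounded and continuous. Train without weights on the inputs $f_\theta(z,1,t)$, treating them as constants in the update. Then $\theta^*$ is locally exponentially stable.*

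## 4 Related Work

**Flow Map Training.** Boffi et al. [4] bound the sampling error by the Eulerian loss when inputs follow the teacher's marginals. Theorem 3.4(a) with $\ell\equiv1$ is a bound of that kind. Goldstein et al. [11] study the stationary points of stop-gradient objectives. Shen et al. [12] and Nath et al. [13] prove convergence guarantees for their dynamics in function space. The instability studied here arises when shared parameters are combined with a teacher that does not transport the training distribution.

**Mismatched Inputs.** Tong et al. [14] identify the mismatch between teacher and data as a weakness of flow map distillation, and avoid it by sampling only from the prior. Li et al. [15] develop on-policy distillation for flow maps. Training on the student's own samples is thus an existing idea. Theorem 3.5 quantifies the cost of staying with noised data.

**Temporal-Difference Learning.** Update (2) is a temporal-difference method. Its on-policy stability and possible off-policy divergence are classical [16, 17], and the proof of Theorem 3.4 follows the usual positive-definiteness argument. The idea of restoring this property by reweighting states comes from Kolter [18] and from emphatic learning [19], where the weights are optimized or accumulated along trajectories. For guidance we obtain them in closed form and prove their minimality.

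**The Law of Guided Samples.** Bradley and Nakkiran [7] and Chidambaram et al. [8] show that guidance does not sample the tilted density. Skreta et al. [10] derive the correction term used in Lemma 3.3 and apply it at inference time. We know of no earlier counterpart of Proposition 3.6 or Theorem 3.5.

## 5 Conclusions

Guidance can destabilize Eulerian distillation on noised data. A power of the likelihood ratio between the main and weak models restores stability, and no rule with the same horizon can use weights below (6). The cost is bounded for guidance toward a class of fixed probability, but can be exponential in the dimension for autoguidance. In that case our results favor inputs generated from pure noise. Global convergence with student-generated inputs remains open.

# Appendix

## A Limitations

We analyze expected updates with exact velocities, and report no experiments. In particular, we do not claim that this mechanism causes the destabilization observed in [5]. The convergence guarantee concerns linear students without tangent normalization. The weights (4) require a likelihood ratio, which would have to be estimated. Theorem 3.5 concerns rules that work for all pairs and all test features; a particular architecture on a particular dataset may need less.

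## B Proofs

Throughout, a prime denotes differentiation in $t$ along a guided trajectory. For a function $g$ on $\Omega$, the change of variables $x=X_t(z)$ gives

$$\int g\,d\mu=\int\mathbb E_z\int_s^1 g(X_t(z),t,s)\,\Lambda(z,t,s)\,dt\;\nu(ds).\tag{7}$$

### B.1 Theorem 3.1: Divergence

Write $x=(1-t)m+S_t\zeta$ with $\zeta$ standard Gaussian. Then

$$v=-m+S_t'\zeta=\frac{S_t'}{S_t}x-\frac{t}{S_t^2}m.$$

Hence $v-\bar v=-\kappa tm/S_t^2$, and

$$\mathcal Ax=\Big[1-t-r(t-s)\Big(1+\frac{\omega\kappa t}{S_t^2}\Big)\Big]m+\big[S_t+r(t-s)S_t'\big]\zeta.$$

It follows that $\mathbb E[(\mathcal Ax)x^\top]=aI-b\,mm^\top$.

For a student $F_0+\Theta\psi$, the update is $\dot\Theta=-\Theta N+\text{const}$ with $N=\mathbb E[(\mathcal A\psi)\psi^\top]$. If $\psi=x$, then $N$ has the eigenvalue $a-b\|m\|^2$. This proves (a).

For (b), put $\xi=(x,t,s,1)$. Almost surely,

$$\psi_j\,\mathcal A\psi_j=\mathbf 1\{\langle w_j,\xi\rangle>0\}\,\langle w_j,\xi\rangle\langle w_j,\mathcal A\xi\rangle.$$

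By the symmetry $w_j\mapsto-w_j$, its mean over $w_j$ is $\frac12\langle\xi,\mathcal A\xi\rangle$. The last three coordinates contribute $t^2+rt(t-s)+s^2+1\le4$ to this inner product. The law of large numbers gives

$$\frac1n\operatorname{tr}N\ \longrightarrow\ \frac12\mathbb E\langle\xi,\mathcal A\xi\rangle\le\frac12\big(ad-b\|m\|^2+4\big)<0.$$

A matrix with negative trace has an eigenvalue with negative real part. ∎

The numerical example uses

$$\int_0^1\frac{4t^2(1-t)}{5t^2-2t+1}\,dt=\frac{10+44\log2-4\pi}{125}.$$

### B.2 Lemma 3.2: Coverage

(a) Put $Q(e)=\langle e,\mathcal Ae\rangle_\mu$. If $Q\ge0$ on test fields, then $M+M^\top\succeq0$ for all test features, and no such student diverges. If $Q(e)<0$, the student with the single feature $e$ diverges. Stability is therefore equivalent to $Q\ge0$.

Set $y=(t-s)^{1/r}e$ and $G=(t-s)^{1-2/r}\Lambda$. Since $\mathcal Ae=r(t-s)^{1-1/r}y'$, formula (7) gives

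$$Q(e)=\frac r2\int\mathbb E_z\int_s^1G\,\big(\|y\|^2\big)'\,dt\;\nu(ds).$$

The function $y$ vanishes near $t=s$. If $G$ is nonincreasing, the inner integral equals $G(1)\|y(1)\|^2+\int\|y\|^2\,d(-G)\ge0$.

Otherwise, by continuity, $G(z_0,t_1,s_0)<G(z_0,t_2,s_0)$ for some $s_0<t_1<t_2<1$ with $s_0$ in the support of $\nu$. Take $y=\chi(z,s)\eta(t)\mathbf e_1$, where $\chi$ is a smooth bump at $(z_0,s_0)$. Let the smooth function $\eta$ rise from $0$ to $1$ near $t_1$ and fall back to $0$ near $t_2$. The inner integral is $\chi^2$ times an average of $G$ near $t_1$ minus an average near $t_2$. For small enough neighborhoods this difference is negative, so $Q(e)<0$.

(b) Now $y=te$ and $\mathcal Ae=y'$. Cauchy–Schwarz gives

$$\|y(1)\|^2\le\int_0^1\Lambda^{-1}dt\int_0^1\Lambda\|y'\|^2dt,$$

which proves the upper bound.

Conversely, suppose that the amplification is $C<\infty$. Fix $z_0$, a number $\epsilon>0$ and a continuous cutoff $0\le\zeta(t)\le1$ that vanishes near $0$. Take $y=\chi(z)\eta(t)\mathbf e_1$, with $\eta(0)=0$ and $\eta'=\zeta/(\Lambda(z_0,t,0)+\epsilon)$. Concentrating $\chi$ at $z_0$ gives

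$$\Big(\int\eta'\Big)^2\le C\int\Lambda(z_0,t,0)\,\eta'^2\le C\int\eta'.$$

So $\int\eta'\le C$. Let $\zeta\uparrow1$ and $\epsilon\downarrow0$. ∎

### B.3 Lemma 3.3: The Tilted Density

The continuity equation for $p_t$ reads $\partial_t\log p_t+v\cdot\nabla\log p_t+\operatorname{div}v=0$, and likewise for $\bar p_t$. We have $v^\lambda-v=\omega(v-\bar v)$ and $v^\lambda-\bar v=\lambda(v-\bar v)$. Combining the two equations with coefficients $\lambda$ and $-\omega$ gives

$$\partial_t\log\rho_t+v^\lambda\cdot\nabla\log\rho_t+\operatorname{div}v^\lambda=\lambda\omega\,(v-\bar v)\cdot\nabla h=-k.$$

The last step uses $\nabla h=-\frac{1-t}{t}(v-\bar v)$, which follows from (1). The density $q_t$ satisfies the same equation with right side zero. Hence $(\log(\rho_t/q_t))'=-k$. At $t=1$, both densities are standard Gaussian. ∎

### B.4 Theorem 3.4: Convergence and Accuracy

By (5), $\Lambda$ is continuous and nonincreasing in $t$, and equals $1$ at $t=1$.

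*Energy estimate.* Let $e$ be admissible. Along almost every trajectory, integration by parts gives

$$\int_{s+\epsilon}^1\Lambda\,e\cdot\mathcal Ae\,dt=\Big(1-\frac r2\Big)\int_{s+\epsilon}^1\Lambda\|e\|^2dt+\frac r2\Big[(t-s)\Lambda\|e\|^2\Big]_{s+\epsilon}^1+\frac r2\int_{s+\epsilon}^1(t-s)\|e\|^2\,d(-\Lambda).$$

The last term is nonnegative. Since $\Lambda\|e\|^2$ is integrable, the boundary term at $s+\epsilon$ tends to zero along some sequence $\epsilon\to0$. Averaging with (7) gives

$$\langle e,\mathcal Ae\rangle_\mu\ge\Big(1-\frac r2\Big)\|e\|_\mu^2+\frac r2\mathcal B(e),\qquad\mathcal B(e):=\int(1-s)\,\mathbb E_z\|e(z,1,s)\|^2\,\nu(ds).\tag{8}$$

Maximizing a quadratic in $\|e\|_\mu$ shows that, for any $g\ge0$,

$$\langle e,\mathcal Ae\rangle_\mu\le g\,\|e\|_\mu\quad\Longrightarrow\quad\mathcal B(e)\le\frac{g^2}{r(2-r)}.\tag{9}$$

*The target is admissible.* Along a trajectory, (3) reads

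$$F_r^*(t)=\int_0^1r^{-1}u^{1/r-1}\,v^\lambda\big(s+u(t-s)\big)\,du.$$

We have $\Lambda(t)\le\Lambda(s+u(t-s))$. Minkowski's inequality therefore gives

$$\|F_r^*\|_\mu\le\|v^\lambda\|_\mu\int_0^1r^{-1}u^{1/r-3/2}du<\infty.$$

Differentiating (3) gives $\mathcal AF_r^*=v^\lambda$.

(a) The field $e=F-F_r^*$ has $\|\mathcal Ae\|_\mu^2=\mathcal L(F)$. By (9),

$$\mathcal E(F)\le\mathcal B(F-F_r^*)\le\frac{\mathcal L(F)}{r(2-r)}.$$

(b) By (8), the symmetric part of $M$ is at least $(1-r/2)\gamma I$. So $M$ is invertible, and the update contracts at the stated rate toward its unique zero $\theta_\infty$.

The residual at $\theta_\infty$ is orthogonal to every feature. For any $\theta$, the field $e=F_{\theta_\infty}-F_\theta$ therefore satisfies

$$\langle e,\mathcal Ae\rangle_\mu=-\langle e,\mathcal AF_\theta-v^\lambda\rangle_\mu.$$

By (9), $\mathcal B(e)\le\mathcal L(F_\theta)/(r(2-r))$. The same bound holds for $\mathcal B(F_\theta-F_r^*)$, as shown in (a). The triangle inequality for $\sqrt{\mathcal B}$ finishes the proof. ∎

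### B.5 Proposition 3.6: Tightness of the Tilted Density

**Intuition.** We add the same two distant atoms to both models. Up to noise level $L$ they are invisible in any bounded region. Just above $L$ they dominate both models, and guidance switches off. A trajectory that passes midway between them crosses this transition with bounded guidance, so it accumulates almost none of $\int k$.

*Coordinates.* Put $y=x/(1-t)$ and $\tau=t^2/(1-t)^2$. The noised laws become $P_\tau=p*\mathcal N(0,\tau I)$ and $\bar P_\tau=\bar p*\mathcal N(0,\tau I)$, and

$$\frac{dy}{d\tau}=-\frac12\big(\lambda\nabla\log P_\tau-\omega\nabla\log\bar P_\tau\big),\qquad k\,dt=\frac{\lambda\omega}{2}\|\nabla_yh\|^2d\tau.$$

Translate both laws so that $(x^*,L)$ corresponds to $(0,\tau_0)$. Let their supports lie in the ball of radius $B$ about the origin. Below, $C$ and $c_1$ are positive constants independent of $R$, and $R$ is large.

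*Construction.* Set $\delta=R^{-1/2}$, $\tau_1=\tau_0+\delta$ and $\epsilon=e^{-R^2/(2\tau_1)}$. Let $\Xi$ be uniform on $\{\pm R\mathbf e_1\}$, and define

$$p^R=\frac{\epsilon p+\Xi}{1+\epsilon},\qquad\bar p^R=\frac{(\epsilon/K)\bar p+\Xi}{1+\epsilon/K}.$$

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I)$. Apart from the denominators, which tend to one, the noised densities are $\epsilon\varphi_\tau(U+E)$ and $\epsilon\varphi_\tau(\bar U+E)$, where

$$U=\frac{P_\tau}{\varphi_\tau},\qquad\bar U=\frac{\bar P_\tau}{K\varphi_\tau},\qquad E=e^{n(\tau)}\cosh\frac{Ry_1}{\tau},\qquad n(\tau)=\frac{R^2}{2}\Big(\frac1{\tau_1}-\frac1\tau\Big).$$

Since $U=\int\exp\big(\langle x_0,y\rangle/\tau-\|x_0\|^2/(2\tau)\big)\,p(dx_0)$, and similarly for $K\bar U$, we have

$$U,\bar U\le e^{B\|y\|/\tau},\qquad\|\nabla\log U\|,\ \|\nabla\log\bar U\|\le B/\tau.\tag{10}$$

*Proof of (i).* On a compact subset of $\mathbb R^d\times(0,\tau_0]$, we have $E\le\exp(-R^{3/2}/C+CR)$. Each spatial derivative multiplies this bound by at most $CR$. So $E$ tends to zero with all derivatives, while $U$ and $\bar U$ are smooth and positive. Together with (1), this proves (i).

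*The trajectory.* Put $\alpha=E/(U+E)$ and $\bar\alpha=E/(\bar U+E)$. By (10), the new pair satisfies

$$2\tau\frac{dy}{d\tau}=y-(\lambda\alpha-\omega\bar\alpha)\,R\tanh\Big(\frac{Ry_1}{\tau}\Big)\mathbf e_1+\zeta,\qquad\|\zeta\|\le(\lambda+\omega)B,\tag{11}$$

$$\tau\|\nabla h^R\|\le B(2-\alpha-\bar\alpha)+|\alpha-\bar\alpha|\,R\,\Big|\tanh\frac{Ry_1}{\tau}\Big|.\tag{12}$$

Take the trajectory with $y(\tau_1)=0$, and let $x^R$ correspond to $y(\tau_0)$. Write $y_\perp$ for its component orthogonal to $\mathbf e_1$. By (11), the derivative of $y_\perp/\sqrt\tau$ has norm at most $C\tau^{-3/2}$. Hence

$$\|y_\perp(\tau)\|\le C\,|\sqrt\tau-\sqrt{\tau_1}|\qquad(\tau\ge\tau_0).\tag{13}$$

*The transition.* Put $u=|\tau-\tau_1|$. We claim that $|y_1|\le Cu$ for $u\le\delta$.

On either side of $\tau_1$, consider the maximal interval starting at $u=0$, within $u\le\delta$, on which $|y_1|\le\sqrt R\,u$. It has positive length, because $|dy_1/d\tau|\le C$ at $\tau_1$. On this interval $y$ is bounded, so $U,\bar U\in[1/C,C]$. Moreover, $|n(\tau)|\ge2c_1R^2u$, whereas

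$$0\le\log\cosh(Ry_1/\tau)\le CR^{3/2}u\le c_1R^2u.$$

Writing $\sigma(u)=e^{-c_1R^2u}$, we obtain

$$\alpha,\bar\alpha\le C\sigma\quad(\tau\le\tau_1),\qquad1-\alpha,\ 1-\bar\alpha\le C\sigma\quad(\tau\ge\tau_1).$$

On both sides, $|\alpha-\bar\alpha|\le C\sigma$.

Before $\tau_1$, the coefficient $\lambda\alpha-\omega\bar\alpha$ in (11) is at most $C\sigma$ in absolute value. After $\tau_1$, write it as $\alpha+\omega(\alpha-\bar\alpha)$; the term $\alpha$ can only decrease $|y_1|$. Using $|\tanh w|\le|w|$, we get on both sides, almost everywhere,

$$\frac{d|y_1|}{du}\le C+CR^2\sigma(u)\,|y_1|.$$

Since $\int_0^\infty R^2\sigma\,du=1/c_1$, Grönwall's inequality gives $|y_1|\le Cu$. For large $R$ this is strictly stronger than the inequality defining the interval. The interval therefore reaches $u=\delta$, which proves the claim.

The claim and (13) give $\|y(\tau_0)\|\le C\delta$, so $x^R\to x^*$. By (12), throughout the transition,

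$$\|\nabla h^R\|\le C+CR^2u\,\sigma(u)\le C.$$

The interval $[\tau_0,\tau_1+\delta]$ thus contributes at most $C\delta$ to $\int\|\nabla h^R\|^2d\tau$.

*After the transition.* For $\tau\ge\tau_1+\delta$, we have $n(\tau)\ge2c_1R^{3/2}$. By (10) and (13), for $R\ge B$,

$$U,\bar U\le Ce^{B|y_1|/\tau}\le2C\cosh(Ry_1/\tau).$$

So $1-\alpha$, $1-\bar\alpha$ and $|\alpha-\bar\alpha|$ are at most $Ce^{-2c_1R^{3/2}}$. By (12),

$$\|\nabla h^R\|\le CR\,e^{-2c_1R^{3/2}}/\tau.$$

The integral of its square over $[\tau_1+\delta,\infty)$ tends to zero. This proves (ii). ∎

### B.6 Theorem 3.5: Optimality

Fix a compactly supported pair, a trajectory $X_u(z)$ and a time $t>s$. Put $L=\ell(t)$, and first suppose that $L<1$.

Apply Proposition 3.6 at $x^*=X_L(z)$. Take $K=1$ for a general rule, and any $K\ge1$ for a velocity-only rule. Let $X^R_u$ be the new trajectory through $(x^R,L)$. By (i) and continuous dependence for ODEs, $X_u^R\to X_u$ uniformly on compact subsets of $(0,L]$.

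For $s<u\le t$ we have $\ell(u)\le L$, so the horizon property gives $W^R(X_u^R,u,s)\to W(X_u,u,s)$. By Lemma 3.3, the coverage along the new trajectory is

$$\Lambda^R(u)=W^R\exp\Big(-\omega h^R+\int_u^1k^R\Big).$$

We use (i) on $[u,L]$ and (ii) on $[L,1]$ to obtain

$$\Lambda^R(u)\ \longrightarrow\ K^{-\omega}\,W\exp\Big(-\omega h+\int_u^Lk\Big)=\frac{\Lambda(z,u,s)}{K^\omega H_L(z)}\qquad(s<u\le t).\tag{14}$$

If $L=1$, then (14) holds with $K=1$ by leaving the pair unchanged, since $H_1=1$.

(a) The rule is stable for each new pair, and $\Lambda^R(1)=1$. Lemma 3.2(a) gives $\Lambda^R(t)\ge\big(\frac{t-s}{1-s}\big)^{2/r-1}$. By (14),

$$\Lambda(z,t,s)\ge\Big(\frac{t-s}{1-s}\Big)^{2/r-1}K^\omega H_{\ell(t)}(z).\tag{15}$$

With $K=1$ this is (6), by (5).

Conversely, let $W$ be the right side of (6). It equals one at $t=1$, and it has horizon $\ell$ by (4) and continuous dependence. For this weight,

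$$(t-s)^{1-2/r}\Lambda=(1-s)^{1-2/r}H_{\ell(t)}$$

is nonincreasing in $t$, so it is stable. Its mean follows from (5).

(b) For a velocity-only rule, (15) holds for every $K\ge1$. Since $\omega>0$, this contradicts the finiteness of $W$.

(c) Lemma 3.2(b) gives $\int_0^tdu/\Lambda^R(u)\le C$. By Fatou's lemma and (14),

$$H_L(z)\int_0^t\frac{du}{\Lambda(z,u,0)}\le C.$$

Cauchy–Schwarz then gives $\int_0^t\Lambda(z,u,0)\,du\ge t^2H_L(z)/C$. Taking expectations over $z$ and using (7) yields $\mu(\Omega)\ge t^2Z_L/C$. For $W^\ell$ we have $\Lambda\ge1$, so its amplification is at most one, and (5) gives its mass. ∎

### B.7 Corollaries

For centered Gaussians with standard deviations $c$ and $\bar c$, define $S_t$ and $\bar S_t$ as in Theorem 3.1. Then $v=(S_t'/S_t)x$ and $\bar v=(\bar S_t'/\bar S_t)x$, so

$$X_t(z)=S_t^\lambda\,\bar S_t^{-\omega}z.\tag{16}$$

*Corollary 3.7.* Adding noise preserves the inequality $\bar p\ge\pi_0p$. Lemma 3.3 therefore gives $q_t/p_t\le(p_t/\bar p_t)^\omega\le\pi_0^{-\omega}$, and Lemma 3.2(b) gives the upper bound.

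For sharpness, take centered Gaussians with $\bar c=c\,\pi_0^{-1/d}$. They satisfy $\bar p\ge\pi_0p$. By (16), along the trajectory $z=0$ we have $q_t/p_t=(\bar S_t/S_t)^{\omega d}$. As $c\to\infty$, this tends to $\pi_0^{-\omega}$ for every $t<1$. Dominated convergence and Lemma 3.2(b) finish the proof. ∎

*Corollary 3.8.* Put $\eta=(1-t)^2/t^2$. By (16), $q_t$ is Gaussian with coordinate variance $t^2\beta^{-2}$, where

$$\beta^{-2}=(1+c^2\eta)^\lambda(1+\bar c^2\eta)^{-\omega}=1-(\omega\bar c^2-\lambda c^2)\eta+O(\eta^2).$$

Choose $t\in(s,1)$ close enough to $1$ that $\beta>1$. Every distribution noised to level $t$ has density at most $(2\pi t^2)^{-d/2}$. Along the trajectory $z=0$, the coverage is therefore at most $w(t,s)\beta^{-d}$ at time $t$, and equals $1$ at time $1$. Apply Lemma 3.2(a). ∎

*Corollary 3.9.* Since $\mathcal AF_{\theta^*}=v^\lambda$, the update is $\dot\theta=-M(\theta)(\theta-\theta^*)$. Here $M_{ij}(\theta)$ is the integral of $\phi_i\cdot\mathcal A\phi_j$ over the student-generated inputs, and is continuous in $\theta$ by dominated convergence.

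At $\theta^*$ the inputs have density $q_t$. By (8) with $\ell\equiv1$, the symmetric part of $M(\theta^*)$ is positive definite. It remains uniformly positive definite on a ball around $\theta^*$, and on that ball $\|\theta-\theta^*\|$ decreases exponentially. ∎
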